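\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[lined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathbb{S}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\begin{frontmatter}
\title{The Optimal Trade-off Between Time and Accuracy in the Computation of Cosine Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cosine measure of a positive spanning set is the reciprocal of the largest norm in an associated polytope. Hare and Sun used this reformulation to obtain an exhaustive method and a heuristic that converges with no stated rate. We determine how much time a prescribed accuracy costs. For $m=n+k$ vectors in $\R^n$ and any $r\ge2$, a deterministic algorithm approximates the cosine measure within a factor $r$ by solving $m^{O(1+k/r^4)}$ linear programs, after polynomial-time preprocessing. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every $k$ and $r$, even for positive bases. In particular, the best polynomial-time ratio then has order exactly $k^{1/4}$, independently of the dimension.
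\end{abstract}

\begin{highlights}
\item A convex reformulation that gives the cosine measure of $n+k$ vectors up to a factor $O(\sqrt k)$.
\item A deterministic $r$-approximation with running-time exponent $O(1+k/r^4)$.
\item Positive bases showing, under Gap-ETH, that this exponent is optimal for all $k$ and all $r\ge2$.
\end{highlights}
\end{frontmatter}

\section{Introduction}

Direct search methods minimize a function without derivatives by polling along a finite set of directions. When the directions positively span the space, one of them makes an acute angle with the negative gradient at any nonstationary point. The cosine measure records how good this angle is in the worst case. Convergence bounds depend on it, so one would like to compute it, or at least to enclose it in a known interval.

Exact enumerative methods appear in \cite{HJ,Regis}. Jones and McPartlon \cite{JM} proved that the problem is APX-hard, and gave an algorithm whose guarantee is absolute rather than relative to the optimum. Hare and Sun \cite{HS} recast the problem as norm maximization over a polytope. They derived a vertex enumeration method, which may visit $m^{\Theta(k)}$ vertices for $m=n+k$ vectors and fixed $k$. They also proved that solving random linear programs forever finds an optimum with probability one. Neither result says what accuracy can be guaranteed in less time.

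Norm maximization has a literature of its own. No constant ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$ \cite{Brieden}, and exact solution is W[1]-hard in the dimension \cite{KKW}. For sections of the cross-polytope, almost polynomial hardness was recently shown in \cite{Bh}. The best published general polynomial-time ratio that we know of is $O(\sqrt{n/\log n})$, which is optimal for bodies given by an oracle \cite{BGKKLS}.

We show that the cost of accuracy $r$ is governed by the single quantity $k/r^4$. The exponent of the running time is $O(1+k/r^4)$, and under the Gap Exponential Time Hypothesis (Gap-ETH) it is also $\Omega(1+k/r^4)$. Neither bound loses a logarithmic factor. At one end of the range, the optimal polynomial-time ratio is $\Theta(k^{1/4})$. At the other, approximation within a factor $2$ already requires an exponent of the same order as vertex enumeration.

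Section~\ref{sec:prelim} fixes notation and states the main theorem. Section~\ref{sec:reform} develops a convex reformulation, which Section~\ref{sec:algo} turns into the algorithm. Section~\ref{sec:hard} constructs the positive bases that give the lower bound. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The all-ones vector is $e$, the coordinate vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. The symbol $\circ$ denotes the entrywise product of matrices, and $\preceq$ the positive semidefinite order.

\subsection{Positive Spanning Sets and Cosine Measure}

Let $\Sset=\{d_1,\dots,d_m\}\subset\R^n$ consist of unit vectors. It is \emph{positive spanning} if its nonnegative combinations fill $\R^n$. It is a \emph{positive basis} if, in addition, no member is a nonnegative combination of the others. We call $k=m-n\ge1$ the \emph{excess} of a positive spanning set. Its \emph{cosine measure} is
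\[
\cm(\Sset)=\min_{\|v\|=1}\max_i d_i^\top v .
\]
Let $D$ be the matrix with rows $d_i^\top$, and put
\[
s(x)=e-Dx,\qquad P=\{x:s(x)\ge0\},\qquad R=\max_{x\in P}\|x\|.
\]

\begin{theorem}\cite[Section 3]{HS}\label{thm:HS}
If $\Sset$ is positive spanning, then $P$ is bounded and $\cm(\Sset)=1/R$.
\end{theorem}

Conversely, if $P$ is bounded, then $\Sset$ is positive spanning by the separation theorem. Since $P$ contains the unit ball, $R\ge1$.

\subsection{Running-Time Exponents}

Inputs are rational, and $L$ denotes their bit length. An \emph{$r$-approximation} is a number in $[\cm(\Sset),\,r\cm(\Sset)]$, which may be specified by its square.

\begin{definition}
Let $\sigma(k,r)$ be the infimum of the numbers $\sigma\ge1$ for which some deterministic algorithm computes an $r$-approximation in time $O(L^\sigma)$ on all positive spanning sets of excess $k$. The implied constant may depend on $k$ and $r$. Define $\sigma_{\rm pb}(k,r)\le\sigma(k,r)$ in the same way for positive bases.
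\end{definition}

We use Gap-ETH, due to Dinur and to Manurangsi and Raghavendra, in the form stated in \cite[Conjecture 7]{DM}.

\begin{definition}
\emph{Gap-ETH} asserts that there are $\delta,\varepsilon,\Delta>0$ with the following property. Consider 3-CNF formulas with $M$ clauses, in which each variable lies in at most $\Delta$ clauses. No algorithm running in time $O(2^{\delta M})$ distinguishes the satisfiable formulas from those for which every assignment violates more than $\varepsilon M$ clauses.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that
\[
\sigma(k,r)\le C\,(1+k/r^4)\qquad\text{for all $k\ge1$ and all rational $r\ge2$.}
\]
If Gap-ETH holds, then there is a constant $c>0$ such that
\[
\sigma_{\rm pb}(k,r)\ge c\,(1+k/r^4)\qquad\text{for all $k\ge1$ and all rational $r\ge2$.}
\]
\end{theorem}

The two bounds follow from Theorems~\ref{thm:algo} and~\ref{thm:hard}, respectively.

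\section{Reformulation}\label{sec:reform}

For $x\in P$ and a matrix $Z=[z_1\ \cdots\ z_m]$ with $ZD=I$, define
\[
\Theta(Z)=\max_{x\in P}\sum_i s_i(x)\|z_i\|,\qquad
\Psi(x)=\inf_{ZD=I}\sum_i s_i(x)\|z_i\|.
\]
The sum is affine in $x$ and convex in $Z$, and $P$ is compact. By the minimax theorem, the convex program
\begin{equation}\label{eq:convex}
\theta=\min_{ZD=I}\Theta(Z)
\end{equation}
has value $\max_{x\in P}\Psi(x)$. This program can replace the nonconvex one in Theorem~\ref{thm:HS} at a cost that depends only on the excess.

\begin{theorem}\label{thm:reform}
Let $\Sset$ be a positive spanning set of excess $k$. Then
\[
R/2\le\theta\le20\sqrt k\,R.
\]
Moreover, a deterministic polynomial-time algorithm finds $Z$ with $ZD=I$ and $\bar x\in P$ such that $\Theta(Z)\le20\sqrt k\,\|\bar x\|$.
\end{theorem}

The proof adds to $\|x\|^2$ a term that dominates a multiple of $\Psi(x)^2/k$, chosen so that the sum has no interior local maximum. The term is built from Lewis weights \cite{Lewis}, regularized as in \cite{LS} and computed by a contraction as in \cite{CP}. A related inequality for symmetric polytopes is due to Ball and Prodromou \cite{BP}.

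For a positive vector $\phi\in\R^m$, let $\Phi=\Diag(\phi)$ and
\[
\Sigma=(D^\top\Phi^{-1}D)^{-1},\quad
H=[h_1\ \cdots\ h_m]=\Sigma D^\top\Phi^{-1/2},\quad
Q=I-\Phi^{-1/2}DH.
\]
Then $HH^\top=\Sigma$, and $Q$ is an orthogonal projection of rank $k$. Put
\[
\ell_i=Q_{ii},\quad \mu_i=\ell_i+\tfrac1m,\quad W=Q\circ Q,\quad
J=\Diag(\mu)^{-1}\big(W+\tfrac1mI\big).
\]
We have $\sum_i\mu_i=k+1$ and $We=\ell$. Thus $J$ is stochastic, meaning that it is nonnegative with unit row sums.

Let the rows of $A=[a_1\ \cdots\ a_m]\in\R^{k\times m}$ span $\ker D^\top$. Then
\[
Q=\Phi^{1/2}A^\top(A\Phi A^\top)^{-1}A\Phi^{1/2},
\]
so $\ell_i=\phi_ib_i$ with $b_i=a_i^\top(A\Phi A^\top)^{-1}a_i$. Along a smooth curve of vectors $\phi$, write $\eta_i=\phi_i'/\phi_i$, $\gamma_i=\phi_i''/\phi_i$ and $Y=\Diag(\eta)$. Differentiating the matrix inverses gives
\begin{gather}
\phi_ib_i'=-(W\eta)_i,\qquad
\phi_ib_i''=-(W\gamma)_i+2(QYQYQ)_{ii},\label{eq:b}\\
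\Sigma''=H\big(\Diag(\gamma)-2YQY\big)H^\top.\label{eq:sigma}
\end{gather}
Three lemmas prepare the proof of Theorem~\ref{thm:reform}.

\begin{lemma}\label{lem:weights}
For each interior point $x$ of $P$, exactly one positive $\phi$ satisfies
\begin{equation}\label{eq:weights}
\phi_i\mu_i=s_i(x)^2\qquad(1\le i\le m),
\end{equation}
and it depends smoothly on $x$. For this $\phi$, put $f(x)=\tr\Sigma$. Then
\[
|d_i^\top h_j|\le\sqrt m\,s_i(x)\ \text{ for all }i,j,
\qquad \frac{\Psi(x)^2}{k+1}\le f(x)\le m^2R^2.
\]
\end{lemma}

\begin{proof}
In the variables $u_i=\log\phi_i$, equation \eqref{eq:weights} reads
\begin{equation}\label{eq:fixed}
u_i=\log s_i(x)-\tfrac12\log\Big(b_i+\frac1{m\phi_i}\Big).
\end{equation}
By \eqref{eq:b}, the right side has Jacobian $J/2$ with respect to $u$. It is therefore a contraction in the maximum norm, which gives existence and uniqueness. Smoothness follows from the implicit function theorem.

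Next, $|d_i^\top h_j|/s_i=|(I-Q)_{ij}|/\sqrt{\mu_i}\le\sqrt m$. Hence $x\pm h_j/\sqrt m\in P$, so $\|h_j\|\le\sqrt mR$ and $f=\sum_j\|h_j\|^2\le m^2R^2$. Finally, $Z=H\Phi^{-1/2}$ satisfies $ZD=I$, so
\[
\Psi(x)\le\sum_i\sqrt{\mu_i}\,\|h_i\|\le\sqrt{(k+1)f(x)}.\qedhere
\]
\end{proof}

For the rest of this section, $\phi$ is given by \eqref{eq:weights} and
\[
F(x)=\|x\|^2+f(x)/24.
\]

\begin{lemma}\label{lem:curvature}
At each interior point $x$ of $P$, we have $\sum_jh_j^\top\nabla^2F(x)h_j\ge f(x)$.
\end{lemma}

\begin{proof}
Let $h=\sqrt m\,h_j$ for a uniformly random index $j$, so that $\E hh^\top=\Sigma$. Primes denote derivatives along $x+\tau h$ at $\tau=0$. Put $\xi_i=s_i'/s_i$ and $\beta=W\eta$. Differentiate the identity $s_i^2=\phi_i^2b_i+\phi_i/m$ once and twice, divide by $\phi_i$, and use \eqref{eq:b}. This yields
\begin{align}
2\mu_i\xi_i&=(\mu_i+\ell_i)\eta_i-\beta_i=\mu_i[(2I-J)\eta]_i,\label{eq:first}\\
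\mu_i[(2I-J)\gamma]_i&=2\mu_i\xi_i^2-2\ell_i\eta_i^2+4\eta_i\beta_i-2(QYQYQ)_{ii}.\notag
\end{align}
Eliminating $\xi_i$ from the second equation, we obtain
\begin{equation}\label{eq:second}
\mu_i[(2I-J)\gamma]_i
=\frac{(\mu_i-\ell_i)^2\eta_i^2+\beta_i^2}{2\mu_i}
+\Big(3-\frac{\ell_i}{\mu_i}\Big)\eta_i\beta_i-2(QYQYQ)_{ii}.
\end{equation}

We now take expectations. By \eqref{eq:weights},
\[
\E\xi\xi^\top=\Diag(\mu)^{-1/2}(I-Q)\Diag(\mu)^{-1/2}\preceq\Diag(\mu)^{-1}.
\]
Every entry of this matrix is at least $-1$, because $|Q_{ij}|\le\sqrt{\ell_i\ell_j}$. The matrix
\[
K=(2I-J)^{-1}=\sum_{j\ge0}2^{-j-1}J^j
\]
is stochastic. Also $\Diag(\mu)^{1/2}K\Diag(\mu)^{-1/2}$ is symmetric, and so has operator norm $1$. Since $\eta=2K\xi$ by \eqref{eq:first}, the matrix $G=\E\eta\eta^\top$ satisfies
\[
G_{ij}\ge-4\ \text{ for all }i,j,\qquad G\preceq4\Diag(\mu)^{-1}.
\]
The first bound gives $\E\eta_i\beta_i\ge-4\ell_i$. The second, together with the Schur product theorem, gives
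\[
\E\,YQY=Q\circ G\preceq4\Diag(\ell_i/\mu_i)\preceq4I.
\]
In particular, $\E(QYQYQ)_{ii}\le4\ell_i$. With $\lambda=\ell_i/\mu_i\in[0,1]$, equation \eqref{eq:second} now implies
\[
[(2I-J)\E\gamma]_i\ge-4\lambda(3-\lambda)-8\lambda\ge-16.
\]
Multiplying by the stochastic matrix $K$ shows that $\E\gamma_i\ge-16$ for all $i$. By \eqref{eq:sigma}, $\E f''\ge-16f-8f$. Therefore $\E F''\ge2f-f=f$.
\end{proof}

\begin{lemma}\label{lem:step}
There is an absolute constant $c_0$ with the following property. Let $\tau=m^{-c_0-1}$ and let $x$ be interior to $P$. Then each of the $2m$ points $y=x\pm\tau h_j$ satisfies $s(y)\ge s(x)/2$, and one of them satisfies
\[
F(y)\ge F(x)+\frac{\tau^2}{4m}f(x).
\]
\end{lemma}

\begin{proof}
Consider $x+th_j$ for $|t|\le1/(2\sqrt m)$. By Lemma~\ref{lem:weights}, each slack keeps at least half its value, and the first three derivatives of $\log s_i$ in $t$ are bounded by $m^{O(1)}$.

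By the Cauchy--Binet formula, each of $b_i+1/(m\phi_i)$ and $\tr\Sigma$ is a quotient of two sums of monomials in $\phi$, with nonnegative coefficients and exponents in $\{-1,0,1\}$. The partial derivatives in $u$ of the logarithm of such a sum are joint cumulants of random variables bounded by $1$. Those of orders one to three are therefore bounded by an absolute constant.

Differentiate \eqref{eq:fixed} three times. Each time, the highest derivative of $u$ is multiplied by $I-J/2$, whose inverse $2K$ has norm $2$ in the maximum norm. Hence the first three derivatives of $u$ in $t$, and then those of $\log f$, are bounded by $m^{O(1)}$. Since $m\ge2$, there is an absolute integer $c_0\ge2$ such that
\[
\Big|\frac{d^3}{dt^3}F(x+th_j)\Big|\le m^{c_0}f(x)\qquad\text{for }|t|\le m^{-c_0}.
\]
By Taylor's theorem and Lemma~\ref{lem:curvature}, the average of $F$ over the $2m$ points is at least
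\[
F(x)+\frac{\tau^2}{2m}f(x)-\frac{\tau^3m^{c_0}}6f(x)\ge F(x)+\frac{\tau^2}{4m}f(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reform}]
If $ZD=I$, then every $x\in P$ satisfies
\begin{equation}\label{eq:expand}
x=Ze-\sum_is_i(x)z_i.
\end{equation}
Both terms have norm at most $\Theta(Z)$, because $s(0)=e$. Thus $\theta\ge R/2\ge1/2$.

We first find $Z$ and $x_0\in\frac34P$ with
\begin{equation}\label{eq:start}
\Theta(Z)\le\tfrac43\theta,\qquad\Psi(x_0)\ge\tfrac23\theta.
\end{equation}
The function $\Psi$ is concave and nonnegative on $P$, so its maximum on $\frac34P$ is at least $\frac34\theta$. All slacks are at least $1/4$ on $\frac34P$, and $\Theta(Z)\ge\sum_i\|z_i\|$. Hence both minimizations over $Z$ may be restricted to a ball of radius $2^{L^{O(1)}}$. We can evaluate $\Theta$ to any accuracy by linear programming, and $\Psi$ by convex minimization. The ellipsoid method for approximate convex optimization \cite[Section 4.3]{GLS} therefore achieves \eqref{eq:start} in polynomial time.

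Starting at $x_0$, move repeatedly to the best of the $2m$ points in Lemma~\ref{lem:step}. While $f(x)\ge12F(x)$, each step multiplies $F$ by at least $1+3\tau^2/m$. On the other hand, Lemma~\ref{lem:weights} gives $F\le2m^2R^2$ everywhere, and
\[
F(x_0)\ge\frac{\Psi(x_0)^2}{24(k+1)}\ge\frac{R^2}{216m}.
\]
So within $m^{O(1)}$ steps there is a first iterate $x$ with $f(x)<12F(x)$. It satisfies
\[
\|x\|^2>\frac{F(x)}2\ge\frac{F(x_0)}2\ge\frac{\Psi(x_0)^2}{96k}\ge\frac{\Theta(Z)^2}{384k}.
\]
We run for this bound on the number of steps and let $\bar x$ be the iterate of largest norm. Then $\theta\le\Theta(Z)\le20\sqrt k\|\bar x\|\le20\sqrt kR$.

It remains to account for rounding. The argument is unchanged if each step keeps only a quarter of each slack and the growth factor is only $1+\tau^2/m$. The slacks then stay between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. So do the weights, since $s_i^2/2\le\phi_i\le ms_i^2$. The iteration \eqref{eq:fixed} gains one bit per round, its solution is $2$-Lipschitz in $\log s$ in the maximum norm, and $\log f$ has bounded partial derivatives in $u$. Polynomially many bits of precision therefore suffice.
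\end{proof}

\section{Algorithm}\label{sec:algo}

Like the random LP method of \cite{HS}, Algorithm~\ref{alg} maximizes linear functions over $P$ and keeps the longest solution. Its objectives are averages of vectors obtained from Theorem~\ref{thm:reform}. Enumerating short averages is Maurey's empirical method \cite{Pisier}, which is applied to operator norms in \cite{BH}. Trial directions read from the data are also used for operator norms in \cite{GMU}.

\begin{algorithm}[H]\caption{Averaged LPs}\label{alg}
\DontPrintSemicolon
\KwIn{Positive spanning set $\Sset$ of excess $k$, rational $r>1$}
Compute $Z$ and $\bar x$ as in Theorem~\ref{thm:reform}\;
Choose rationals $\zeta_i$ with $\|z_i\|\le\zeta_i\le2\|z_i\|$\;
$\omega\leftarrow\max_{x\in P}\sum_i\zeta_is_i(x)$, \quad $t\leftarrow\lceil1600k/(r^4-r^2)\rceil$\;
$y_0\leftarrow Ze$, \quad $y_i\leftarrow y_0-\omega z_i/\zeta_i$ for $1\le i\le m$ (or $y_0$ if $z_i=0$)\;
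\ForAll{$0\le i_1\le\dots\le i_t\le m$}{
Maximize $(y_{i_1}+\dots+y_{i_t})^\top x$ over $P$\;}
$\hat x\leftarrow$ the longest among $\bar x$ and the maximizers found\;
\Return $1/\|\hat x\|$ and the direction $\hat x/\|\hat x\|$
\end{algorithm}

\begin{theorem}\label{thm:algo}
Algorithm~\ref{alg} runs in time $\binom{m+t}{t}$ times a fixed polynomial in its input length. Its output satisfies
\[
\cm(\Sset)\le\max_i\frac{d_i^\top\hat x}{\|\hat x\|}\le\frac1{\|\hat x\|}\le r\cm(\Sset).
\]
\end{theorem}

\begin{proof}
The running time and the first two inequalities are immediate. We must show that $\rho=R/\|\hat x\|$ is at most $r$.

Let $x^*\in P$ have norm $R$. By \eqref{eq:expand}, $x^*$ is a convex combination of $y_0,\dots,y_m$, with weight $\zeta_is_i(x^*)/\omega$ on $y_i$ for $i\ge1$. Let $w$ be the mean of $t$ independent samples from this distribution. Since $\|y_i-y_0\|\le\omega$ for all $i$,
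\[
\E w=x^*,\qquad\E\|w\|^2\le R^2+\omega^2/t.
\]
Every possible value of $w$ has been tried as an objective, up to scaling. Hence $w^\top x^*\le\|w\|\|\hat x\|$, and taking expectations gives
\[
R^4\le\|\hat x\|^2\,(R^2+\omega^2/t).
\]
By Theorem~\ref{thm:reform}, $\omega\le2\Theta(Z)\le40\sqrt k\|\hat x\|$. Thus $\rho^4-\rho^2\le1600k/t\le r^4-r^2$, and so $\rho\le r$.
\end{proof}

For $r\ge2$ we have $t=O(1+k/r^4)$, and $\binom{m+t}{t}\le(m+1)^t$. This proves the upper bound in Theorem~\ref{thm:main}. The proof that $\|\hat x\|\ge R/r$ used the unit length of the $d_i$ only through $R\ge1$. After scaling, it therefore applies to every rational polytope $\{x:Dx\le e\}$.

\section{Hard Positive Bases}\label{sec:hard}

This section shows that the exponent in Theorem~\ref{thm:algo} has the right order.

\begin{theorem}\label{thm:hard}
Under Gap-ETH, there is $c_1>0$ such that $\sigma_{\rm pb}(k,r)\ge c_1k/r^4$ for all $k\ge1$ and $r\ge2$.
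\end{theorem}

Section~\ref{sec:transform} converts a problem about sums of vectors into a positive basis. Section~\ref{sec:agree} proves an agreement lemma for polynomials on hyperplanes. Section~\ref{sec:encode} uses it to encode a formula and completes the proof.

\subsection{Transformations}\label{sec:transform}

For nonempty finite sets of vectors $V_1,\dots,V_k$, write
\[
\Omega=\max\{\|v_1+\dots+v_k\|:v_j\in V_j\}.
\]

\begin{lemma}\label{lem:basis}
Suppose that the $V_j$ consist of nonzero, nonnegative integer vectors. In polynomial time one can construct a positive basis $\Sset$ of rational unit vectors with excess $k$, and a rational $\lambda>0$, such that $\Omega/2\le\lambda/\cm(\Sset)\le4\Omega$.
\end{lemma}

\begin{proof}
Replace $V_j$ by $V_j\cup(-V_j)$. By nonnegativity, this does not change $\Omega$, and $\Omega\ge1$. Take the product of the simplices of probability vectors on the $V_j$. Translate its barycenter to the origin and delete one coordinate from each factor.

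The result is a polytope $P_0\subset\R^{n_0}$ with $m_0=n_0+k$ facets. It contains the origin in its interior, and $\|y\|^2\le k$ on $P_0$. Since each $V_j$ has mean zero, the sum of the $k$ expected vectors is a linear function $Vy$ of $y\in P_0$. By convexity, $\max_{P_0}\|Vy\|=\Omega$.

Let $G=V^\top V+I/k$. Take a rational $LDL^\top$ factorization of $G$ and round down the square roots of the diagonal entries. This gives an invertible rational matrix $T$ with
\[
y^\top Gy/4\le\|Ty\|^2\le y^\top Gy.
\]
Write $P_1=TP_0=\{x:u_j^\top x\le1,\ 1\le j\le m_0\}$. Its largest norm $R_1$ lies in $[\Omega/2,2\Omega]$. With $\nu=\max_j\|u_j\|$, we have $\nu R_1\ge1$.

Choose a rational $\alpha>0$ with $\alpha\nu\le1/(16m_0)$, and put $b_j=\alpha^2\|u_j\|^2\le1/4$. Let $\Sset$ consist of the $2m_0$ rational unit vectors
\[
d_j^\pm=\frac{\big(2\alpha u_j,\ \pm(1-b_j)e_j\big)}{1+b_j}\in\R^{n_0}\times\R^{m_0}.
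\]
The associated polyhedron $P$ consists of the pairs $(x,z)$ with
\[
2\alpha u_j^\top x+(1-b_j)|z_j|\le1+b_j\qquad(1\le j\le m_0).
\]
It contains $(2\alpha)^{-1}P_1\times\{0\}$. Conversely, each of its points satisfies $2\alpha x\in\frac54P_1$ and $|z_j|\le\frac53(1+\nu R_1)\le4\nu R_1$, so that $2\alpha\|z\|\le R_1/2$. Hence $R_1\le2\alpha R\le2R_1$.

In particular $P$ is bounded, so $\Sset$ is positive spanning. Its excess is $2m_0-(n_0+m_0)=k$. Only $d_j^+$ has a positive $z_j$-coordinate and only $d_j^-$ has a negative one, so $\Sset$ is a positive basis. Take $\lambda=2\alpha$ and apply Theorem~\ref{thm:HS}.
\end{proof}

\subsection{Polynomials on Hyperplanes}\label{sec:agree}

Let $q_0\ge2$ be a power of $2$, let $g$ be a power of $q_0$, and put $q=q_0g$. Thus $\F_{q_0}\subseteq\F_q$. Let $X=\F_q^7$, and consider the $q_0^2$ \emph{normals}
\[
(1,\xi,\xi^2,\xi^3)\in\F_{q_0}\times\F_{q_0^2}^3\cong\F_{q_0}^7,\qquad\xi\in\F_{q_0^2}.
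\]
By the Vandermonde determinant, any four of them are linearly independent over $\F_{q_0}$, and hence over $\F_q$.

Fix $g$ elements of $\F_q$. Let $\mathcal H$ consist of the hyperplanes $\{x\in X:a^\top x=b\}$, where $a$ is a normal and $b$ is one of these elements. The size $\kappa$ of $\mathcal H$ satisfies
\[
\kappa=q_0^2g=q_0q,\qquad\kappa g=q^2.
\]

A polynomial on an affine subspace means a formal polynomial in affine coordinates. Suppose that each $\pi\in\mathcal H$ carries a polynomial map $f_\pi$ of degree at most $g$, with values in a fixed vector space over $\F_q$. Two nonparallel hyperplanes \emph{agree} if their maps have the same restriction to the intersection. Otherwise they \emph{conflict}.

The next proof starts from the near-transitivity argument of Raz and Safra \cite{RS}. Dinur and Manurangsi \cite{DM} used that argument for hardness in terms of the number of variables of a constraint problem.

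\begin{lemma}\label{lem:agree}
Let $\Lambda\ge4$ be an integer, and suppose that at least $4\Lambda q\kappa$ ordered pairs agree. Then there are $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|\ge\Lambda q$ and a polynomial map $F$ on $X$ of degree less than $2g$ such that $F|_\pi=f_\pi$ for all $\pi\in\mathcal C$.
\end{lemma}

\begin{proof}
\emph{A set without conflicts.} Join two hyperplanes by an edge when they agree. A conflicting pair $\pi,\pi'$ has at most $g$ common neighbors. Indeed, $f_\pi-f_{\pi'}$ is nonzero on $\pi\cap\pi'$, and it vanishes on the hyperplane of $\pi\cap\pi'$ cut out by each common neighbor. These hyperplanes are distinct, because any four normals are independent.

Put $E=2\Lambda q$. The average degree is at least $2E$, so some subgraph has minimum degree at least $E$. For each of its vertices, select exactly $E$ neighbors in the subgraph. A conflicting pair lies in at most $g$ selected sets. Hence some selected set $\mathcal N$ contains at most $\kappa g=q^2$ ordered conflicting pairs. It also contains at most $Eg$ ordered pairs that are parallel or equal.

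Since $q^2+Eg\le E^2/8$, at least half of the members of $\mathcal N$ have at most $E/4$ non-neighbors in $\mathcal N$. Let $\mathcal C$ be the set of these members. Any two of them have at least $E/2>g$ common neighbors, so they do not conflict.

\emph{Gluing.} We treat each coordinate of the maps separately. Let $l_\pi=a^\top x-b$ be the equation of $\pi$. Suppose that $F$ has the required restrictions on $\mathcal C'\subset\mathcal C$, and let $\pi\in\mathcal C\setminus\mathcal C'$.

The members of $\mathcal C'$ not parallel to $\pi$ cut out distinct hyperplanes of $\pi$, and $f_\pi-F|_\pi$ vanishes on each. The equations of the other members are nonzero constants on $\pi$. Thus $f_\pi-F|_\pi$ is divisible by the restriction of $\prod_{\pi'\in\mathcal C'}l_{\pi'}$. Adding a suitable multiple of this product corrects $F$ on $\pi$ without changing it on $\mathcal C'$. By induction, some $F$ has all the required restrictions.

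\emph{The degree.} Choose such an $F$ of least degree, and suppose that $\deg F\ge2g$. Let a normal $a$ occur $j\le g$ times in $\mathcal C$. In linear coordinates $(t,y)$ with $t=a^\top x$, write $F=\sum_\beta c_\beta(t)y^\beta$. Let $t^iy^\beta$ be a monomial of top degree in $F$.

If $|\beta|\le g$, then $i\ge g\ge j$. If $|\beta|>g$, then $c_\beta$ vanishes at the $j$ offsets, so $i=\deg c_\beta\ge j$. Hence $(a^\top x)^j$ divides the top homogeneous part of $F$. This holds for every normal, so subtracting a multiple of $\prod_{\pi\in\mathcal C}l_\pi$ lowers the degree. This is a contradiction.
\end{proof}

\subsection{Encoding a Formula}\label{sec:encode}

Take a formula as in Gap-ETH, with $M$ clauses. An \emph{occurrence} is a pair consisting of a variable and a clause containing it. The number $N$ of occurrences satisfies $M\le N\le3M$. We regard $q_0$ and $g$ as constants and take $N$ sufficiently large. Put $\Lambda=\lceil300/\varepsilon\rceil$.

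We store an assignment in vector-valued polynomials, a device also used in \cite{GLRSW}. Variables and clauses are placed at points of $X$. Each value travels from its variable to its clause by seven translations in directions defined over $\F_{q_0}$. A hyperplane checks every translation parallel to it.

\paragraph{Types}
Since $g<q$, there is a set $U\subset X$ of $\binom{g+7}{7}$ points on which polynomials of degree at most $g$ can take arbitrary values. A \emph{type} is a tuple $(x,x',O,u)$, where $x,x'\in X$, $u\in U$, and $O=(o_1,\dots,o_7)$ is an ordered basis of $\F_{q_0}^7$. Let $T$ be the number of types.

We place the variables and clauses in $X$, and give each occurrence a type in which $x$ is the place of its variable and $x'$ is the place of its clause. This can be done in polynomial time so that
\begin{equation}\label{eq:balanced}
\text{each type is given to at most $2N/T$ occurrences.}
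\end{equation}
To see this, choose the places uniformly and $4$-wise independently from a sample space of polynomial size. Cubic polynomials over a binary field provide such a space. The number of occurrences with a given pair $(x,x')$ has mean $N/|X|^2$ and variance at most $(\Delta+3)N$. By Chebyshev's inequality, some sample makes all these numbers at most $1.5N/|X|^2$. We find it by enumeration. We then distribute the values $(O,u)$ evenly among the occurrences of each pair.

Let $w=\lceil2N/(T\log_2q)\rceil$, and identify $\F_q^w$ with the strings of $w\log_2q\le3N/T$ bits. By \eqref{eq:balanced}, we may assign distinct bit positions to the occurrences of each type.

\paragraph{Labels}
A \emph{bundle} is a triple $B=(y,y',O)$, with $y,y'\in X$ and $O$ as above. It determines unique points $y=y_0,y_1,\dots,y_7=y'$ with $y_i-y_{i-1}\in\F_qo_i$. The type $(x,x',O,u)$ belongs to the bundle $(x-u,x'-u,O)$. There are $T/|U|$ bundles, and each contains one type for every $u\in U$.

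A \emph{label} of $\pi\in\mathcal H$ is a family of polynomial maps $f_{B,i}:\pi\to\F_q^w$ of degree at most $g$, indexed by the bundles $B$ and by $0\le i\le7$. We also regard the family as a single map. The binary logarithm of the number of labels of $\pi$ is
\begin{equation}\label{eq:labels}
\frac{8T}{|U|}\binom{g+6}{6}w\log_2q\le\frac{168N}{g}.
\end{equation}

Consider an occurrence of type $(x,x',O,u)$ in the bundle $B$. If $x\in\pi$, its \emph{source bit} is the bit of $f_{B,0}(x)$ in its assigned position. If $x'\in\pi$, its \emph{target bit} is the bit of $f_{B,7}(x')$ in that position. A label of a hyperplane $\pi$ with normal $a$ is \emph{legal} if the following hold.
\begin{enumerate}[label=(L\arabic*)]
\item For each variable placed in $\pi$, its occurrences have equal source bits.
\item Each clause placed in $\pi$ is satisfied by the target bits of its occurrences.
\item For each bundle $B$ and each $1\le i\le7$ with $a^\top o_i=0$, the polynomial identity $f_{B,i}(z+y_i-y_{i-1})=f_{B,i-1}(z)$ holds on $\pi$.
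\end{enumerate}

Represent a label $f$ of $\pi$ by the indicator vector of its graph $\{(z,f(z)):z\in\pi\}$. By \eqref{eq:labels}, these real vectors lie in a common space of dimension at most $q^72^{168N/g}$. Let $V_\pi$ be the set of vectors of the legal labels. Let $\Omega$ be the largest norm of a sum of one vector from each $V_\pi$.

\begin{lemma}\label{lem:gap}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item If the formula is satisfiable, then every $V_\pi$ is nonempty and $\Omega^2\ge q_0\kappa q^6$.
\item If every assignment violates more than $\varepsilon M$ clauses and every $V_\pi$ is nonempty, then $\Omega^2\le(4\Lambda+2)\kappa q^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose one label for each hyperplane. Each of the resulting vectors has squared norm $q^6$. For two distinct hyperplanes, the inner product is $0$ if they are parallel and $q^5$ if they agree. If they conflict, it is at most $gq^4$ by the Schwartz--Zippel lemma.

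(i) Fix a satisfying assignment. For each bundle $B$, choose a map $G_B:X\to\F_q^w$ of degree at most $g$ such that, for each $u\in U$, the string $G_B(u)$ records the variable values of the occurrences of the corresponding type. Put $F_{B,i}(z)=G_B(z-y_i)$.

The restrictions of this family to the hyperplanes are legal labels, and all nonparallel pairs agree. Therefore
\[
\Omega^2\ge\kappa q^6+\kappa(\kappa-g)q^5\ge\kappa^2q^5=q_0\kappa q^6.
\]

(ii) Fix legal labels. If fewer than $4\Lambda q\kappa$ ordered pairs agree, then the squared norm of the sum is at most
\[
\kappa q^6+4\Lambda\kappa q^6+\kappa^2gq^4=(4\Lambda+2)\kappa q^6.
\]
Otherwise Lemma~\ref{lem:agree} provides $\mathcal C$ and $F=(F_{B,i})$. We show that this leads to a contradiction.

Call a point of $X$ \emph{good} if it lies on a member of $\mathcal C$. For a uniform point, the events of lying on two distinct hyperplanes are independent or disjoint. The number of members containing the point thus has mean at least $\Lambda$ and variance at most its mean. By Chebyshev's inequality, at most a fraction $1/\Lambda$ of the points are not good.

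Call $o\in\F_{q_0}^7$ \emph{good} if at least $2g$ members of $\mathcal C$ have a normal $a$ with $a^\top o=0$. For uniform $o$, the events $a^\top o=0$ have probability $1/q_0$ and are pairwise independent for distinct normals. Each normal occurs at most $g$ times. The count therefore has mean $\nu=|\mathcal C|/q_0\ge\Lambda g$ and variance at most $g\nu$. It is below $2g\le\nu/2$ with probability at most $4/\Lambda$. Hence at most a fraction $5/\Lambda$ of the nonzero vectors are not good.

Call an occurrence good if $x,x',o_1,\dots,o_7$ are all good for its type. In a uniformly random type, each $o_i$ is a uniform nonzero vector. The condition thus fails for at most a fraction $37/\Lambda$ of the types. By \eqref{eq:balanced}, the number of occurrences that are not good is at most $74N/\Lambda<\varepsilon M$.

Consider a good occurrence, in the bundle $B$. By (L3), each map
\[
F_{B,i}(z+y_i-y_{i-1})-F_{B,i-1}(z),\qquad1\le i\le7,
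\]
restricts to zero on at least $2g$ distinct hyperplanes. Its degree is less than $2g$, so it is zero. Consequently $F_{B,7}(x')=F_{B,0}(x)$, and the source and target bits read from $F$ coincide.

By (L1), we may give each variable placed at a good point the common source bit of its occurrences. Set the other variables arbitrarily. By (L2), every clause whose occurrences are all good is satisfied. Fewer than $\varepsilon M$ clauses are violated, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $k$ and $r$. Let $q_0$ be the least power of $2$ exceeding $64(4\Lambda+2)r^2$, and let $g\ge k$ be a power of $q_0$. Given a formula, construct the sets $V_\pi$ by enumerating the labels. If one is empty, the formula is unsatisfiable.

Otherwise split $\mathcal H$ into $k$ nonempty groups, each of size at most $2\kappa/k$. Let $V_j$ be the set of sums of one vector from each $V_\pi$ in group $j$. This leaves $\Omega$ unchanged, and \eqref{eq:labels} gives
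\[
\log_2|V_j|\le\frac{2\kappa}k\cdot\frac{168N}g=\frac{336\,q_0^2N}k.
\]
Apply Lemma~\ref{lem:basis} to obtain a positive basis of excess $k$. For all sufficiently large $M$, its bit length and the time taken to construct it are at most $2^{C_1Mr^4/k}$, where $C_1$ depends only on $\varepsilon$.

The two bounds on $\Omega$ in Lemma~\ref{lem:gap} differ by a factor greater than $8r$. By Lemma~\ref{lem:basis}, an $r$-approximation of the cosine measure distinguishes the two cases. An algorithm with running time $O(L^\sigma)$, where $\sigma\ge1$, would therefore solve the gap problem in time $O(2^{C_1\sigma Mr^4/k})$. Gap-ETH forces $\sigma\ge\delta k/(C_1r^4)$.
\end{proof}

Since $\sigma_{\rm pb}\ge1$, this completes the proof of Theorem~\ref{thm:main}.

\begin{corollary}
For each fixed $\alpha>0$, the cosine measure can be approximated within $\max\{2,\alpha k^{1/4}\}$ in deterministic polynomial time. Under Gap-ETH, no algorithm achieves a ratio $o(k^{1/4})$ on positive bases in time $h(k)L^{O(1)}$, for any function $h$.
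\end{corollary}

\begin{proof}
For the first ratio, the integer $t$ in Algorithm~\ref{alg} is bounded in terms of $\alpha$. For the second, the lower bound in Theorem~\ref{thm:hard} tends to infinity with $k$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A convex reformulation, followed by linear programs with averaged objectives, approximates the cosine measure of $n+k$ vectors within a factor $r\ge2$ with running-time exponent $O(1+k/r^4)$. Under Gap-ETH, positive bases already require an exponent of this order, for every $k$ and $r$.

We do not know whether the ordinary Exponential Time Hypothesis suffices for the lower bound. The constants in the algorithm are large, and we have not tested it numerically. Finding the best constant in Theorem~\ref{thm:reform} would be a first step toward a practical version.

\end{document}
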